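# ON SOLVING MULTI-CRITERION LINEAR PROGRAMS BY COMPARISONS

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker with several linear criteria can often say which of two outcomes is better, yet cannot state the weights that lie behind the answer. Suppose that the feasible region is a polytope given by $m$ inequalities with real coefficients, and that preferences follow an unknown weighted sum of any number of criteria. We show that an exactly optimal decision can be found by pairwise comparisons, arithmetic operations, and calls to an ordinary linear programming routine for that polytope. The number of each is bounded by a polynomial in $m$ alone. The routine is used as a black box, so any strongly polynomial algorithm for a class of polytopes yields one that sees the objective only through comparisons.

For two criteria and an increasing, continuous, semistrictly quasiconcave utility function, a bound of the same kind suffices to confine the optimum to two adjacent edges of the tradeoff curve. An extension treats any fixed number of criteria and a pseudoconcave utility function, provided that its gradient and its maximum on a simplex are available. These last two results call on a routine for general linear programs.

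---

This paper concerns multi-criterion programs

$$(1)\qquad \underset{x\in X}{\text{Maximize}}\quad h(f_1(x),\dots,f_p(x)),\qquad X=\{x\in E^n: Ax\le b\},$$

where the $f_i$ are known linear functions, $A$ is a real $m\times n$ matrix, and $h$ is an ordinal utility function. Geoffrion [6] showed that for $p=2$ and increasing $h$ one can solve (1) by passing through the solutions of

$$(P_\alpha)\qquad \underset{x\in X}{\text{Maximize}}\quad \alpha f_1(x)+(1-\alpha)f_2(x),\qquad 0\le\alpha\le1,$$

and that comparisons of values of $h$ tell when to stop if $h$ is quasiconcave. His aim was to make (1) little harder than a linear program with stated weights. But the passage can be exponentially long [13], and for larger $p$ there is no single path to follow.

We show that the aim can be met up to a factor polynomial in $m$, whatever the magnitudes of the data. The principal result, Theorem 1, covers any number of criteria when $h$ is a strictly increasing function of a weighted sum whose weights are unknown. Theorems 2 and 3 apply it to nonlinear preferences, for two criteria and for a fixed number of criteria, under the hypotheses indicated in the abstract. The polynomials are of high degree, and we make no claim of practical speed.

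### Motivation

If $h$ increases strictly with $\sum w_if_i$, then (1) is a linear program whose objective vector $c$ cannot be read. Four ways of dealing with it are known.

(i) One can move among adjacent vertices as the decision maker directs, as in the method of Zionts and Wallenius [18]. This is finite, but carries no polynomial bound.

(ii) For rational data one can determine $c$ closely enough by bisection and Diophantine approximation, in the manner of Frank and Tardos [5]. The effort then grows with the length of the entries of $A$.

(iii) One can locate $c$ among all the hyperplanes spanned by rows of $A$. Polynomially many questions suffice [9, 12], but these methods choose the questions by working with the list of hyperplanes, which is exponentially long. A similar gap between few questions and little computation is studied in [3], for comparisons of solutions of combinatorial problems.

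(iv) One can follow Megiddo [10] and simulate a linear programming algorithm on the unknown $c$, turning each branching into a question; see also [2, 14]. The branchings must then be linear in $c$. Low degree will do when there are only a few parameters [17].

The requirement in (iv) is restrictive. The strongly polynomial algorithm for two variables per inequality [4] is an interior point method, and uses the objective nonlinearly. Theorem 1 removes the requirement, since it builds an algorithm with linear branchings out of an arbitrary one. To our knowledge it is the first method that bounds both the questions and the computation between calls by a polynomial in $m$ for arbitrary real $A$.

A recent preprint [16] announces a strongly polynomial algorithm for general linear programming. Our proofs do not depend on it. Granted that result, each linear program below also costs only polynomially many arithmetic operations.

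## DEVELOPMENT

Throughout, $X$ is compact with non-empty interior, any equality constraints having been eliminated, and the rows $a_j$ of $A$ are non-zero. We write $f=(f_1,\dots,f_p)$, and $\sigma(x)=b-Ax$ for the vector of slacks.

A *basis* $B$ is a set of $n$ indices of independent rows. It determines a point $x^B$ at which these rows have zero slack. For each vector $c$ it also determines the unique $y^B(c)\in E^m$ that vanishes outside $B$ and satisfies $y^B(c)A=c$. The basis is *optimal* for $c$ if $x^B\in X$ and $y^B(c)\ge0$. A *solver* is any routine that returns an optimal basis for an explicitly given objective. (Such a basis can be recovered from primal and dual optimal solutions in strongly polynomial time [11].)

The true objective $c$ is unknown. A *question* names a vector $z$ and is answered by the sign of $cz$. It amounts to comparing the feasible decisions $x^0+\varepsilon z$ and $x^0$, where $x^0$ is interior and $\varepsilon>0$ is small. A *step* is a question, a call to the solver, or one of the operations $+,-,\times,/,\le$ on known real numbers. Unless otherwise stated, "polynomial" means bounded by a polynomial in $m$ alone.

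**Theorem 1:** There is a deterministic algorithm that, given $A$, $b$ and a solver for $X$, finds a vertex maximizing the unknown function $cx$ over $X$ in a polynomial number of steps. If $A$ and $b$ are rational, every number it computes has length polynomial in their length.

The plan of the proof is as follows. We first make the solver work on a vector known only through comparisons, at the price of a small relative error in each component. Such errors are harmless if $c$ is expressed in a basis suited to the set of nearly optimal points. To find such a basis, it is enough to know roughly those optimal multipliers that matter at the current accuracy. Finally, the set of multipliers that matter can only grow as the accuracy improves.

### Searching among simple numbers

Fix a list $\omega$ of $N$ real numbers and an integer $D\ge1$. Call a number *$D$-simple* over $\omega$ if it equals $P(\omega)/Q(\omega)$, where $P$ and $Q$ are integer polynomials of degree at most $D$, each having coefficients whose absolute values sum to at most $2^D$.

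A product or quotient of two $D$-simple numbers is $2D$-simple, and a sum of $k$ of them is $k(D+1)$-simple. The minors of $(A,b)$ are $m^2$-simple over the entries. The notion is used only in the analysis.

The first lemma plays the part that Goemans' lemma on geometric sequences plays in Radzik's analysis of Newton's method [15].

**Lemma 1:** There is an integer $S(N,D)=O(N^2\log(2ND))$ with the following property. A sequence of $D$-simple numbers that starts at 2 or more, and in which each term is at least the square of its predecessor, has at most $S(N,D)$ terms.

*Proof:* Put $k=N+2$, $\Delta=2(kD)^{N+1}+1$ and $S=(N+1)\lceil\log_2\Delta\rceil$. A sequence with more than $S$ terms contains $z_1,\dots,z_k$ with $z_1\ge2$ and $z_{i+1}\ge z_i^\Delta$. By induction, $z_{i+1}\ge 2(z_1\cdots z_i)^{\Delta-1}$.

Order the $\Delta^k$ monomials $\prod z_i^{e_i}$, $0\le e_i<\Delta$, by the value of $\sum e_i\Delta^{i-1}$. Each is then at least twice the one before. Hence their $2^{\Delta^k}$ subset sums are distinct.

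Write $z_i=P_i(\omega)/Q_i(\omega)$ and multiply every subset sum by $\prod Q_i(\omega)^{\Delta-1}$. Each becomes the value at $\omega$ of an integer polynomial of degree less than $d=kD\Delta$. Its coefficients are at most $\Delta^k2^{kD(\Delta-1)}\le 2^{2kD(\Delta-1)}$ in absolute value. Such a polynomial has at most $d^N$ coefficients, each with at most $2^{2d}$ possible values. Therefore $\Delta^{N+2}\le 2d^{N+1}$, that is, $\Delta\le2(kD)^{N+1}$. This contradicts the choice of $\Delta$. ∎

**Lemma 2:** Let $t_0,\dots,t_R$ be positive $D$-simple numbers, and let $t^*\ge t_R$ be any real number. Suppose that for every $r<R$,

$$(2)\qquad t_{r+1}\ge2t_r,\qquad\text{and}\qquad t_{r+1}\ge t_r^2/t_i\ \text{ whenever } i<r \text{ and } t_r^2/t_i<t^*.$$

Then $R\le S^2$, where $S=S(N+1,2D)$.

*Proof:* Adjoin $t^*$ to $\omega$, and suppose that $R>S^2$. Let $i\le S^2-S$. If $t_{i+S}^2<t_it^*$, then by (2) the $S+1$ numbers $t_{i+1}/t_i,\dots,t_{i+S+1}/t_i$ violate Lemma 1. Hence $t_{i+S}^2\ge t_it^*$, or

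$$t^*/t_i\ge(t^*/t_{i+S})^2 .$$

Also $t^*/t_{S^2}\ge2$. So the $S+1$ numbers $t^*/t_{S^2},\ t^*/t_{S^2-S},\dots,t^*/t_0$ violate Lemma 1. ∎

### Computing with a vector known only by comparisons

Let $u\in E^k$ be unknown and positive. A *test* names $i\ne j$ and $\rho>0$. It is answered by a true statement, either $u_i\le\rho u_j$ or $u_i\ge\rho u_j$; in case of equality either may be given. No bounded number of tests can estimate an arbitrary ratio $u_i/u_j$. We shall therefore estimate a ratio only when it proves to be near a number that the problem itself has supplied.

A *certifying routine* accepts a known positive vector $\hat u$. It returns a result together with a list of vectors $z$ such that $z\hat u\ge0$. The result is said to be *valid* at every vector that satisfies the listed inequalities. We require the entries of every $z$ to be $D$-simple over a list of $N$ numbers that does not depend on $\hat u$.

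**Lemma 3:** Given $0<\delta<1$, one can obtain a result of the routine that is valid at some $\tilde u$ with $(1-\delta)u\le\tilde u\le u$. Each component of $\tilde u$ is found as a known multiple of a component of $u$. The number of tests, calls and operations is polynomial in $k$, $N$, $D$, $\log(1/\delta)$ and the number of listed inequalities.

*Proof:* We keep the indices partitioned into groups, initially singletons. Each group has a leader $i$. For each member $l$ we have $\tilde u_l=\rho_lu_i$, with $\rho_l>0$ known and $\rho_i=1$. A *stage* lasts as long as the partition is unchanged.

The routine is given only vectors with these same proportions inside the groups. Each listed inequality then reads $\sum\zeta_i\hat u_i\ge0$, the sum being over leaders. The $\zeta_i$ are $k(D+2)$-simple over the list enlarged by the current $\rho_l$.

For each ordered pair of leaders we keep a bound $L_{ij}\le u_i/u_j$ and a sequence called its record. At the start of a stage the bounds are zero and the records are empty. We repeat the following.

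Choose positive $\hat u_i$ with $\hat u_i\ge L_{ij}\hat u_j$ for all pairs. The product of the $L_{ij}$ around any cycle is at most 1, so we may take $\hat u_i$ to be the largest product along a path from $i$, the empty path included. The Bellman–Ford method computes these values. Call the routine.

Say that a pair $i,j$ is *settled* for a listed $\zeta$ if

$$\zeta_i\zeta_j=0,\quad\text{or}\quad L_{ij}\ge k|\zeta_j/\zeta_i|,\quad\text{or}\quad L_{ji}\ge k|\zeta_i/\zeta_j| .$$

Suppose that all pairs are settled for all $\zeta$. Of any two non-zero terms of $\sum\zeta_iu_i$, one is then at least $k$ times the other in absolute value, and it is the same one in $\sum\zeta_i\hat u_i$. Thus the same term fixes the sign of both sums. The result is valid at $\tilde u$, and we stop.

Otherwise take an unsettled pair and test $u_i/u_j$ against $\theta=|\zeta_j/\zeta_i|$. Exchanging $i$ and $j$ if necessary, we may assume that the reply is $u_i/u_j\ge\theta$. Put $t=k\theta$, so that $t>L_{ij}$, and test the ratio against $2t$.

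a. If the reply is $u_i/u_j\le2t$, bisect $[\theta,2k\theta]$ to find $\rho$ with $(1-\delta/k)u_i\le\rho u_j\le u_i$. Attach the group of $i$ to that of $j$ by substituting $\rho u_j$ for $u_i$. A new stage begins.

b. If the reply is $u_i/u_j\ge2t$, test the ratio against $t^2/t'$ for each $t'$ in the record of $(i,j)$. Raise $L_{ij}$ to the largest lower bound now known, which is at least $2t$. Append $t$ to the record.

Each record satisfies (2) with $t^*=u_i/u_j$, so it has polynomial length by Lemma 2. There are at most $k$ stages and fewer than $k^2$ records in each. Every call except the last ends a stage or lengthens a record, which gives the bound on the work. Each component undergoes fewer than $k$ substitutions, so $(1-\delta)u\le\tilde u\le u$. ∎

We shall also apply the lemma to non-negative vectors whose zero components are known. Those components are simply held at zero.

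### Certificates and their gaps

Let $s\ge0$ be a fixed optimal dual solution, with $sA=c$. It is unknown and appears only in the analysis. The *regret* of $x\in X$ is

$$\gamma(x)=\max_{x'\in X}cx'-cx=s\,\sigma(x).$$

A *form* is a quantity $cz$ with $z$ known, and it is stored as $z$. Known linear combinations of forms are forms. A test on a vector of forms is a question.

A *certificate* is a vertex $v$ together with a vector of forms $y\ge0$ such that $yA=c$. Its *gap* is the form $g=y\sigma(v)$. The difference $y\sigma(x)-\gamma(x)=yb-\max_X cx'$ is a non-negative constant, so

$$(3)\qquad \gamma(x)\le y\sigma(x)\le\gamma(x)+g\qquad\text{for all }x\in X.$$

In particular, $v$ is optimal if $g=0$. We fix the constants

$$K=129m^2,\qquad K'=2^{n+2}mnK^2 .$$

The next lemma is a variety of iterative refinement (compare [8]).

**Lemma 4:** From any basis $B$ one can compute a certificate in polynomially many steps. Its gap is less than every $\lambda>0$ for which

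$$(4)\qquad \sum_j|y^B_j(c)|\,\sigma_j(x)\le K'(\lambda+\gamma(x))\qquad\text{for all }x\in X.$$

*Proof:* Let $y=y^B(c)$, find the signs of its components, and put $\delta=1/(8K')$. Let $u_j=y_j$ if $y_j\ge0$, and $u_j=|y_j|/(1-\delta)$ otherwise.

Given $\hat u$, the solver finds a basis $B'$ that is optimal for $\hat c=\sum\operatorname{sign}(y_j)\hat u_ja_j$. The inequalities $y^{B'}(\hat c)\ge0$ are linear in $\hat u$, and their coefficients are ratios of minors of $A$. This is therefore a certifying routine.

Apply Lemma 3, and put $\tilde y_j=\operatorname{sign}(y_j)\tilde u_j$. We obtain a basis $B'$ that is optimal for $\tilde yA$. The vector $e=y-\tilde y$ consists of forms and satisfies $0\le e_j\le2\delta|y_j|$. Hence

$$v=x^{B'},\qquad y'=y^{B'}(\tilde yA)+e$$

is a certificate, with gap $g=e\sigma(v)$. If (4) holds, then by (3)

$$g\le2\delta K'(\lambda+\gamma(v))\le(\lambda+g)/4,$$

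and so $g\le\lambda/3$. ∎

### Choosing the basis

For $\lambda>0$ and $\pi\ge0$ in $E^m$, define the positive numbers

$$(5)\qquad P_j(\lambda,\pi)=\min\left\{\frac{\lambda+\pi\sigma(x)}{\sigma_j(x)}:\ x\in X,\ \sigma_j(x)>0\right\}.$$

They are non-decreasing in $\lambda$ and $\pi$, and homogeneous of degree one. The numbers $\lambda/P_j(\lambda,s)$ measure how large the slacks can be at points whose regret is about $\lambda$. They are close relatives of the max central path of Allamigeon, Dadush, Loho, Natura and Végh [1].

**Lemma 5:** Suppose that $(\lambda,\pi)$ is accessible by tests and that its zero components are known. Write $P_j=P_j(\lambda,\pi)$. With polynomially many tests and steps one can find vertices $v^1,\dots,v^m$ and a basis $B$ such that

$$(6)\qquad P_j\le\frac{\lambda+\pi\sigma(v^j)}{\sigma_j(v^j)}\le4P_j\qquad\text{for all } j,$$

$$(7)\qquad |T_{ij}|\,P_i\le2^{n+2}P_j\qquad\text{for all } i \text{ and all } j\in B,$$

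where $a_i=\sum_{j\in B}T_{ij}a_j$.

*Proof:* We construct a certifying routine for a known pair $(\hat\lambda,\hat\pi)$.

Fix $j$. Put $\phi(x)=\sigma_j(x)/(\hat\lambda+\hat\pi\sigma(x))$, and let $t^*$ be the maximum of $\phi$ on $X$. To *try* a number $t>0$, have the solver maximize $\sigma_j(x)-t(\hat\lambda+\hat\pi\sigma(x))$. The maximum is non-negative exactly when $t\le t^*$, and the vertex returned then has $\phi\ge t$.

Let $t_0>0$ be the value of $\phi$ at a vertex maximizing $\sigma_j$. Given $t_0,\dots,t_r$, try $2t_r$ and all $t_r^2/t_i$ with $i<r$. Stop if $2t_r>t^*$. Otherwise let $t_{r+1}$ be the largest value of $\phi$ found. The $t_r$ are values of $\phi$ at vertices, so they are $D$-simple over $A,b,\hat\lambda,\hat\pi$ with $D$ polynomial. By Lemma 2 the process stops after polynomially many calls.

Let $v^j$ be the vertex giving the last $t_r$, and put

$$\theta_j=(\hat\lambda+\hat\pi\sigma(v^j))/\sigma_j(v^j).$$

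The last try of $2t_r=2/\theta_j$ produced a basis that is optimal for

$$(8)\qquad \theta_j\sigma_j(x)-2(\hat\lambda+\hat\pi\sigma(x))$$

and showed that the maximum of (8) is at most zero.

Next form the matrix with rows $\theta_ia_i$, and treat its columns in order. In each column choose an entry of largest absolute value, scale the column so that this entry is 1, and use the column to clear the pivot row in all later columns. At the end every entry has absolute value at most 1, and the pivot rows form a unit triangular matrix. Back substitution expresses any row through the pivot rows with coefficients of absolute value at most $2^{n-1}$. The pivot rows therefore give a basis $B$ with

$$(9)\qquad |T_{ij}|\,\theta_i\le2^n\theta_j\qquad(j\in B).$$

With the vertices and bases held fixed, each $\theta_j$ is a linear function of $(\hat\lambda,\hat\pi)$. The routine lists the inequalities (9). For each $j$ it also lists the inequalities saying that the multipliers of the basis found for (8) are non-negative, and that (8) is non-positive at its vertex. All of these are linear and homogeneous in $(\hat\lambda,\hat\pi)$. Their coefficients are $D$-simple over $A,b$ with $D$ polynomial.

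Apply Lemma 3 with $\delta=1/2$, and let $\tilde\theta_j$ be the value of $\theta_j$ at the resulting $(\tilde\lambda,\tilde\pi)$. Validity gives

$$P_j(\tilde\lambda,\tilde\pi)\le\tilde\theta_j\le2P_j(\tilde\lambda,\tilde\pi),$$

whence $P_j/2\le\tilde\theta_j\le2P_j$. Now (7) follows from (9). The middle term of (6) is at least $P_j$ by (5), and is at most $2\tilde\theta_j$. ∎

Say that $\pi\ge0$ *fits at level* $\lambda>0$ if

$$(10)\qquad \frac{\lambda+\gamma(x)}{K}\le\lambda+\pi\sigma(x)\le K(\lambda+\gamma(x))\qquad\text{for all }x\in X.$$

A vector that fits at one level fits at all higher levels. Since $X$ is compact, every $\pi$ fits at some level.

**Lemma 6:** If $\pi$ fits at level $\lambda$ and $B$ satisfies (7), then $B$ satisfies (4).

*Proof:* On $X$ we have $s_i\sigma_i(x)\le\gamma(x)\le K(\lambda+\pi\sigma(x))$, so $s_i\le KP_i$. Since $c=\sum s_ia_i$, for $j\in B$ we get

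$$|y^B_j(c)|=\Big|\sum_is_iT_{ij}\Big|\le2^{n+2}mKP_j .$$

By (5) and (10), $P_j\sigma_j(x)\le K(\lambda+\gamma(x))$. Summing over the $n$ members of $B$ gives (4). ∎

Thus we can reach any stated level at which $\pi$ fits. We can in fact go below the lowest such level, although it is unknown.

**Lemma 7:** Given a vector of forms $\pi\ge0$, one can find in polynomially many steps a certificate with gap $g$ such that either $g=0$ or $\pi$ does not fit at level $g$.

*Proof:* For a positive form $\lambda$, a *trial* at $\lambda$ applies Lemma 5 to $(\lambda,\pi)$ and then Lemma 4 to the basis obtained. By Lemma 6, the resulting gap is less than $\lambda$ if $\pi$ fits at level $\lambda$.

For the given $c$, Lemma 4 can produce only finitely many gaps, because there are finitely many bases and finitely many possible sequences of replies. Let $\varepsilon>0$ be a lower bound on the positive ones. Let $\beta$ be the least level $\lambda\ge\varepsilon$ at which $\pi$ fits. It is enough to obtain from Lemma 4 a gap less than $\beta$.

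Run the algorithm of Lemma 5 on the pair $(\beta,\pi)$. A test between components of $\pi$ is a question. Any other test compares $\beta$ with a positive form $\lambda$. To answer it, make a trial at $\lambda$. Reply "$\beta\le\lambda$" if the gap is less than $\lambda$, and "$\beta\ge\lambda$" otherwise. Abandon the run if it exceeds its polynomial bound or attempts an undefined operation. If it returns a basis, apply Lemma 4 to that basis. Output the certificate of least gap among all those computed.

A reply "$\beta\ge\lambda$" is always true. If some reply "$\beta\le\lambda$" is false, the trial behind it has already produced a gap less than $\lambda<\beta$. If all replies are true, the run returns a basis satisfying (7) for $(\beta,\pi)$. Lemmas 6 and 4 then give a gap less than $\beta$. ∎

### The case of two criteria

In this subsection $p=2$. We assume that $h$ is continuous, non-decreasing in each argument, and quasiconcave on $f[X]$. We also assume that it is *semistrictly* quasiconcave:

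$$h(t\eta+(1-t)\eta')>h(\eta')\qquad\text{whenever } h(\eta)>h(\eta') \text{ and } 0<t<1.$$

This holds for every strictly increasing transform of a concave function. It rules out plateaus below the maximum, on which comparisons would give no direction.

Let $\eta^0,\dots,\eta^q$ be the efficient extreme points of $f[X]$, in order of increasing first coordinate. *Edge* $i$ is the segment from $\eta^{i-1}$ to $\eta^i$. It is the set of optimal payoffs of $(P_{\alpha^i})$, where $0<\alpha^1<\dots<\alpha^q<1$. Say that edge $i$ *rises* if $h(\eta^{i-1})<h(\eta^i)$. Let $I$ be the last rising edge, with $I=0$ if there is none.

The following is a version of Theorem 3 of [6].

**Lemma 8:** The rising edges are exactly $1,\dots,I$. The maximum of $h$ on $f[X]$ is attained at $\eta^I$ or on one of the at most two edges that meet there.

*Proof:* Let $\eta'$ be an efficient payoff lying strictly between efficient payoffs $\eta$ and $\eta''$ in the above order. It is componentwise at least as large as the point of the segment from $\eta$ to $\eta''$ that has the same first coordinate. Therefore

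$$(11)\qquad h(\eta')\ge\min\{h(\eta),h(\eta'')\},\quad\text{strictly if } h(\eta)\ne h(\eta'').$$

If edge $i\ge2$ rises, then (11) applied to $\eta^{i-2},\eta^{i-1},\eta^i$ gives first $h(\eta^{i-2})<h(\eta^i)$ and then $h(\eta^{i-2})<h(\eta^{i-1})$. This proves the first assertion.

Some optimal payoff is efficient, since $h$ is continuous and non-decreasing and $f[X]$ is compact. For an efficient $\eta$ before $\eta^{I-1}$, (11) gives $h(\eta)\le h(\eta^{I-1})$. For an efficient $\eta$ after $\eta^{I+1}$ we have $h(\eta)\le h(\eta^I)$, as otherwise (11) would make edge $I+1$ rise. ∎

## ALGORITHMS

We now assemble these results into two algorithms.

### Any Number of Criteria with Unknown Weights

The algorithm keeps rough estimates of the optimal multipliers. It guesses that the ones that matter are those whose estimates have not fallen much since some earlier round. It does not know which earlier round is the right one, so it tries them all.

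**Algorithm 1**

*Step 1.* Apply Lemma 4 to any basis to obtain a certificate $(v_0,y_0)$ with gap $g_0$. Put $r=0$.

*Step 2.* If $g_r=0$, stop: $v_r$ is optimal. Otherwise apply Lemma 5 to $(g_r,y_r)$ and store the forms

$$\pi^r_j=\frac{g_r+y_r\sigma(v^j)}{\sigma_j(v^j)},\qquad j=1,\dots,m.$$

*Step 3.* For each $i=0,\dots,r$ let

$$C_{ir}=\{j:\ \pi^l_j\ge\pi^i_j/(16m)\ \text{ for } l=i,\dots,r\}.$$

Apply Lemma 7 to the vector that agrees with $\pi^i$ on $C_{ir}$ and is zero elsewhere.

*Step 4.* Among $(v_r,y_r)$ and the certificates from Step 3, let $(v_{r+1},y_{r+1})$ have the least gap, $g_{r+1}$. Increase $r$ by 1 and return to Step 2.

*Proof of Theorem 1:* Write $P^r_j=P_j(g_r,s)$ for the rounds with $g_r>0$. By (5),

$$(12)\qquad s_j\le P^r_j,\qquad P^r_j\,\sigma_j(x)\le g_r+\gamma(x)\quad\text{on }X.$$

By (3), $g_r+y_r\sigma(x)$ lies between $g_r+\gamma(x)$ and twice that quantity. So (6) gives

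$$(13)\qquad P^r_j\le\pi^r_j\le8P^r_j .$$

Let $J_r=\{j:P^r_j\le2ms_j\}$. The gaps do not increase, so $J_r\subseteq J_{r+1}$. For $j\in J_i$ and $l\ge i$,

$$\pi^l_j\ge s_j\ge P^i_j/(2m)\ge\pi^i_j/(16m).$$

Hence $J_i\subseteq C_{ir}$. Clearly also $C_{i,r+1}\subseteq C_{ir}$.

We claim that if $i\le r$, $g_{r+1}>0$ and $J_{r+1}=J_i$, then $C_{i,r+1}\ne C_{ir}$. Suppose that the two sets are equal. Let $\pi$ be the vector used for $i$ in Step 3 of round $r$, and put $\lambda=g_{r+1}$.

For $j\in C_{ir}$ we have $\pi_j\le16m\pi^{r+1}_j\le128mP^{r+1}_j$. By (12),

$$\lambda+\pi\sigma(x)\le(128m^2+1)(\lambda+\gamma(x)).$$

In the other direction, $s_j\le\pi^i_j=\pi_j$ for $j\in J_i$, while $s_j<P^{r+1}_j/(2m)$ for all other $j$. By (12) again,

$$\gamma(x)=s\sigma(x)\le\pi\sigma(x)+\tfrac12(\lambda+\gamma(x)),$$

so that $\lambda+\gamma(x)\le2(\lambda+\pi\sigma(x))$.

Thus $\pi$ fits at level $g_{r+1}$ and at all higher levels. But Lemma 7, applied to $\pi$, returned a gap of at least $g_{r+1}>0$. This contradiction proves the claim.

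Since $C_{ii}$ has $m$ elements, $J_r$ cannot keep one value for more than $m+1$ rounds with positive gap. It takes at most $m+1$ values. The algorithm therefore stops after at most $(m+1)^2$ rounds, each of polynomially many steps.

It remains to bound the lengths of the numbers for rational data. The vectors $z$ listed by our two certifying routines are built from minors of $(A,b)$ and have polynomial length. Scale them to be integral.

In Lemma 3, represent the proportions within a group by an integer vector $w$ supported on that group. When groups with vectors $w$ and $w'$ are joined on account of $z$, the new proportions are those of

$$\kappa\,|zw'|\,w+|zw|\,w',$$

where $\kappa=\rho/\theta$ is a rational number of polynomial length supplied by the bisection. The length of the largest new entry is at most the sum of the corresponding lengths for $w$ and $w'$, plus a fixed polynomial. So the proportions keep polynomial length. The same follows for the numbers $\theta$, the bounds $L_{ij}$, and the products $\hat u_i$ of at most $k$ bounds. This reasoning does not depend on the truth of the replies.

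The remaining numbers come from these by Gaussian elimination, evaluation at vertices, and the displayed formulas. Every certificate is computed afresh from a basis, so lengths do not accumulate from round to round. ∎

In particular, if a class of polytopes has a strongly polynomial solver, then Algorithm 1 is strongly polynomial on that class. By [4], this applies to polytopes with two variables per inequality.

### Two Criteria with a Quasiconcave Utility Function

From here on, a step may also be the solution of any explicitly given linear program with $O(m+p)$ variables and constraints.

**Theorem 2:** Let $p=2$, and let $h$ be continuous, non-decreasing, quasiconcave and semistrictly quasiconcave on $f[X]$. Then $\eta^I$ and the edges meeting there can be found with polynomially many arithmetic operations, linear programs, and comparisons of $h$ at two attainable payoffs. Thus (1) reduces to at most two maximizations of $h$ along a segment.

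*Proof:* Let $f(x)$ be efficient. Maximize $f_2(z)$ subject to $f_1(z)=1$ and to $a_jz\le0$ for the constraints binding at $x$. The optimal value is the slope of the tradeoff curve to the right of $f(x)$, and the program is infeasible only at the right end of the curve. The slope to the left is found symmetrically. A slope determines a weight $\alpha^i$. The ends of edge $i$ are found by minimizing and maximizing $f_1$ over the optimal set of $(P_{\alpha^i})$.

Hence a bounded number of linear programs and comparisons yields the edges through any efficient payoff, and tells which of them rise. We proceed as follows.

**Algorithm 2**

*Step 1.* Find $\eta^0$ by maximizing first $f_2$ and then $f_1$. If edge 1 does not exist or does not rise, stop with $I=0$.

*Step 2.* Run Algorithm 1 for the unknown objective $\alpha^If_1+(1-\alpha^I)f_2$. Each question either has a known answer or compares $\alpha^I$ with a known $\alpha\in(0,1)$. In the second case solve $(P_\alpha)$ and examine the edges that meet its set of optimal payoffs. We have $\alpha^I\ge\alpha$ exactly when the first edge with weight at least $\alpha$ exists and rises. We have $\alpha^I>\alpha$ exactly when the first edge with weight greater than $\alpha$ exists and rises.

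*Step 3.* Let $v$ be the vertex returned. Edge $I$ is the last rising edge through $f(v)$. Output its right end $\eta^I$ and the edges meeting there.

Lemma 8 justifies the replies in Step 2. By Theorem 1, that step ends after polynomially many of them, with $f(v)$ on edge $I$. ∎

## EXTENSIONS

By duality, the unknown vector may be a right-hand side instead of an objective.

**Corollary 1.1:** Let $M$ be a known $d\times m$ matrix such that $M\xi=0$, $\xi\ge0$ implies $\xi=0$. Let $c$ be unknown, and suppose that $M\xi=c$ has a non-negative solution. In a number of steps polynomial in $m+d$, one can find an explicit matrix $Z$ with $Zc\ge0$ and $MZc=c$.

*Proof:* The polytope $\{w: wM\le0,\ -1\le w_i\le1\}$ has non-empty interior, by Gordan's theorem. The maximum of $cw$ on it is attained at $w=0$. Algorithm 1 returns a certificate with gap zero. By (3), applied at $w=0$, the multipliers of the bounds $-1\le w_i\le1$ vanish. The remaining multipliers are forms, and they make up $Zc$. ∎

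We can now treat the optimal payoff vector itself as the unknown. This admits nonlinear preferences over more than two criteria, with no assumption of monotonicity.

Recall that a differentiable $h$ is *pseudoconcave* if $h(\eta)>h(\eta')$ implies $\nabla h(\eta')(\eta-\eta')>0$. We allow two further kinds of step. One supplies the direction of $\nabla h$ at an attainable payoff, that is, the marginal rates of substitution used in [7]. The other supplies a maximizer of $h$ on a given simplex in $f[X]$, and corresponds to the line searches of [6].

**Theorem 3:** If $h$ is differentiable and pseudoconcave on a convex neighborhood of $f[X]$, then (1) can be solved exactly in $(m+p)^{O(p)}$ steps, counting these two kinds.

*Proof:* The recursion is the usual one of multidimensional search [2, 14]. Corollary 1.1 provides the algorithm with linear branchings that it needs.

Let the rows of $G$ be a basis for the left null space of $A$, and choose $F$ with $FAx=f(x)$. A payoff $\eta$ is attainable exactly when there is a $\xi\ge0$ with

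$$G\xi=Gb,\qquad F\xi=Fb-\eta .$$

Write this system as $M\xi=c(\eta)$. Since $X$ is compact, $M$ satisfies the hypothesis of Corollary 1.1.

We maximize $h$ on $Y=f[X]\cap\Lambda$, for any affine subspace $\Lambda$ that meets $f[X]$, by induction on the dimension of $\Lambda$. Dimension zero is trivial. Otherwise let $\eta^*$ be a maximizer on $Y$, and run the algorithm of Corollary 1.1 on $c(\eta^*)$.

Each question asks for the sign of a known affine function $\ell$ at $\eta^*$. If $\ell$ is constant on $\Lambda$ or has no zero on $Y$, linear programming gives the answer. If not, find recursively a maximizer $\eta'$ of $h$ on $Y\cap\{\ell=0\}$. Then maximize $\nabla h(\eta')\eta$ over $Y$, in order to look for a point of the convex set

$$U=\{\eta\in Y:\ \nabla h(\eta')(\eta-\eta')>0\}.$$

If $U$ is empty, then $\eta'$ is optimal on $Y$ by pseudoconcavity, and we return it. If $U$ is not empty, then $\eta'$ is not optimal on $Y$, and pseudoconcavity gives $\eta^*\in U$. The choice of $\eta'$ implies that $\ell$ has no zero on $U$. So $\ell(\eta^*)$ has the sign that $\ell$ takes at the point of $U$ just found.

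If the run reaches its end, it yields a matrix $Z$ such that

$$R=\{\eta\in\Lambda:\ Zc(\eta)\ge0,\ MZc(\eta)=c(\eta)\}$$

contains $\eta^*$ and is contained in $Y$. This is an explicit polytope of dimension at most $p$ with at most $m$ facets. Joining a vertex to recursively triangulated facets divides it into at most $m^p$ simplices. Maximize $h$ on each. One of the points obtained is optimal on $Y$, and it is recognized by the emptiness of its set $U$.

Each level of the recursion makes a number of calls to the next that is polynomial in $m+p$, and takes $(m+p)^{O(p)}$ other steps. The depth is at most $p$. One last linear program recovers a decision $x$ from the optimal payoff. ∎

Theorem 1 is polynomial for every $p$, while Theorem 3 is polynomial only for fixed $p$. We do not know whether a bound polynomial in both $m$ and $p$ holds for all pseudoconcave $h$.
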